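# Global Convergence of Online Mixed Linear Regression under Minimal Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixed linear regression, each response comes from one of several linear models, and the learner is not told which one. For a single model, the data conditions for strong consistency have been known for over forty years. For mixtures, existing global convergence results need independent or stationary regressors, or a symmetric two-component structure. We remove these restrictions for Gaussian noise, allowing any number of components with unknown weights, slopes and variances. Building on a recent Lyapunov analysis of continual learning, we treat the tensor powers of the hidden parameter as task parameters with martingale variation. For regressors fixed in advance, we give a fixed-memory algorithm and an excitation condition under which it converges almost surely. When the regressors are bounded, this condition is also necessary, for every estimator. For regressors generated by arbitrary feedback, a variant converges under the same condition strengthened by a factor $\log n$.

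## 1 Introduction

Mixed linear regression (MLR), also called switching regression (Quandt, 1972), describes data produced by $K$ linear models whose labels are not recorded. It arises in clustering and in the identification of switched systems. For example, a seller may face several unobserved types of customer and set each price in the light of earlier sales. The prices are then dependent and nonstationary, and they become less informative as they settle down. How much variation must the regressors retain for all $K$ models to be recovered, and can this be done without storing the data?

For $K=1$ the answer is classical, in terms of the extreme eigenvalues of the Gram matrix. With deterministic regressors, least squares is strongly consistent if $\lambda_{\min}\to\infty$ (Lai, Robbins and Wei, 1979), and under Gaussian noise this is necessary. With feedback, $\log\lambda_{\max}=o(\lambda_{\min})$ suffices (Lai and Wei, 1982). This paper proves the counterparts of both theorems for mixtures.

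**Related Works.** Most of the theory of MLR concerns independent and identically distributed (i.i.d.) regressors. It includes local analyses of EM (Balakrishnan et al., 2017) and global algorithms for Gaussian designs (Li and Liang, 2018), which now run in polynomial time (arXiv:2612.50967). Beran and Hall (1992) and Chaganty and Liang (2013) estimate moments of the coefficient distribution by regressing powers of the response. Hennig (2000) showed that a mixture is identifiable if the regressors cannot be covered by $K$ hyperplanes.

Less is known for dependent data. Vidal (2008) gave a recursive identifier for noiseless switched systems under persistent excitation. Liu, Liu and Guo (2023) proved global convergence of online EM for two components with stationary ergodic data. For more components, they proved convergence to stationary points of the likelihood, and to the true parameter from a suitable initialization (Liu, Liu and Guo, 2024). They later removed persistent excitation for a two-component model with opposite slopes (Liu, Liu and Guo, 2025).

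Our starting point is the work of Zhu et al. (2025) on continual learning. They let each task have its own parameter, whose deviation from a common value is a martingale difference. They absorb this deviation into the noise, control its size with a gain, and bound a stochastic Lyapunov function without any excitation. They observe that MLR fits this setting, in which case their algorithm finds the average slope. Recovering the components is not considered there.

**Limitations of Existing Work.** These results leave three questions open.

Firstly, to our knowledge no online algorithm is known to converge globally for a general $K$-component mixture on noisy dependent data, even under stationarity.

Secondly, beyond special two-component models, it is not known how much excitation is needed. Identifiability does not answer this, because an identifiable design may carry only a finite amount of information.

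Thirdly, the usual Lyapunov argument cannot give a necessary and sufficient condition. The Lyapunov function is unbounded, so the argument always requires the information to grow at some minimal rate.

**Contributions.** We obtain the following results.

- We propose two online algorithms for general MLR. Neither needs a good initialization, a bound on the parameters, linearly independent slopes, or a growth condition on the regressors.
- For bounded regressors fixed in advance, we find the necessary and sufficient condition for consistency. If any estimator is consistent in probability, then our fixed-memory algorithm is strongly consistent. The main tool is a Lyapunov function with a flattened spectrum, which stays bounded almost surely.
- Under arbitrary feedback, we prove global convergence at the cost of a factor $\log n$. For bounded regressors and $K$ components with distinct variances, the squared error is $O(\log n/\lambda_{\min})$, as it is for a single regression.

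Section 2 gives the model and the algorithms, Section 3 the results, and Section 4 some remaining questions. All proofs are in the Appendix.

## 2 Problem Formulation

**Basic Notations.** We write $|v|$ for the Euclidean norm of a vector or tensor, and $\|v\|_A^2=v^\top Av$. Functions of symmetric matrices act on the eigenvalues. The density of $N(0,s)$ is $\phi_s$. The letters $c,C$ denote positive constants that do not depend on time.

**General Model Description.** We observe $x_t\in\mathbb R^d$ and

$$y_t=x_t^\top w^*_{z_t}+\sqrt{s^*_{z_t}}\;\varepsilon_t,\qquad t\ge1, \tag{1}$$

where the label $z_t\in\{1,\dots,K\}$ is hidden.

**Assumption 1.** There is a filtration $\{\mathcal F_t\}$ such that $x_t$ is $\mathcal F_{t-1}$-measurable, while $(z_t,\varepsilon_t)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Moreover $P(z_t=k)=\pi_k^*$, and $\varepsilon_t\sim N(0,1)$ is independent of $z_t$.

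Let $\Theta_K$ be the set of all $\theta=(\pi_k,w_k,s_k)_{k\le K}$ with $\pi$ a probability vector, $w_k\in\mathbb R^d$ and $s_k>0$. The true parameter $\theta^*$ lies in a known, relatively closed set $\Theta\subseteq\Theta_K$. One may take $\Theta=\Theta_K$, or use $\Theta$ to impose structure such as equal variances.

The mixing measure and the response density are

$$G_\theta=\sum_k\pi_k\delta_{(w_k,s_k)},\qquad p_\theta(y\mid x)=\sum_k\pi_k\phi_{s_k}(y-x^\top w_k).$$

Write $G^*=G_{\theta^*}$. We say that estimates $\theta_n$ *converge to the truth* if $G_{\theta_n}\to G^*$ weakly. This definition allows $K$ to be only an upper bound on the number of components.

Let $\operatorname{dist}(\theta,\theta^*)$ be the Euclidean distance, minimized over relabelings. When $G^*$ has exactly $K$ atoms, convergence to the truth means $\operatorname{dist}(\theta_n,\theta^*)\to0$.

We study two cases.

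- **Case 1:** the regressors are fixed in advance.
- **Case 2:** the regressors may depend on the past in any way.

Both algorithms use the same reduction. Put

$$\bar x_t=\frac{(1,x_t)}{\sqrt{1+|x_t|^2}},\qquad \bar y_t=\frac{y_t}{\sqrt{1+|x_t|^2}},\qquad \xi_t=\Big(\sqrt{s^*_{z_t}}\,\varepsilon_t,\;w^*_{z_t}\Big),$$

so that $\bar y_t=\bar x_t^\top\xi_t$. For $1\le r\le R:=4K-2$, let $\psi_{t,r}=\bar x_t^{\otimes r}$. This is a unit vector in the space of symmetric tensors of order $r$, and

$$\bar y_t^{\,r}=\psi_{t,r}^\top\,\xi_t^{\otimes r}.$$

This is a linear regression in which task $t$ has its own parameter $\xi_t^{\otimes r}$, as in Zhu et al. (2025). Our normalization plays the role of their gain.

Let $M_r(\theta)$ be the mean of $\xi_t^{\otimes r}$ under $\theta$, which is a polynomial in $\theta$. Then

$$\bar y_t^{\,r}=\psi_{t,r}^\top M_r(\theta^*)+\zeta_{t,r}, \tag{2}$$

where $\{\zeta_{t,r}\}$ is a martingale difference sequence with uniformly bounded conditional fourth moments. Starting from $\hat M_{0,r}=0$ and $Q_{0,r}=I$, we run

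$$Q_{t,r}=Q_{t-1,r}+\psi_{t,r}\psi_{t,r}^\top,\qquad 
\hat M_{t,r}=\hat M_{t-1,r}+Q_{t,r}^{-1}\psi_{t,r}\big(\bar y_t^{\,r}-\psi_{t,r}^\top\hat M_{t-1,r}\big). \tag{3}$$

Under our conditions $\lambda_{\min}(Q_{n,r})$ may stay bounded, so $\hat M_{n,r}$ need not be consistent. The mixture must be recovered from the excited directions alone.

**Performance Metric.** Let $m_r(\theta,x)=(1+|x|^2)^{-r/2}\int y^rp_\theta(y\mid x)\,dy$.

**Definition 1 (Accumulated discrepancy).** For $n\le\infty$,

$$D_\theta(x)^2=\sum_{r=1}^R\big(m_r(\theta,x)-m_r(\theta^*,x)\big)^2,\qquad I_n(\theta)=\sum_{t\le n}D_\theta(x_t)^2 .$$

For a fixed $\theta$, $I_n(\theta)$ measures the evidence against $\theta$. For an estimate, $I_n(\theta_n)/n$ measures its misfit on past regressors, and so corresponds to forgetting in continual learning. Note that

$$I_n(\theta)=\sum_{r=1}^R\|M_r(\theta)-M_r(\theta^*)\|^2_{Q_{n,r}-I}. \tag{4}$$

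We also use two explicit measures of excitation. The first is, for unit vectors $v=(v_1,\dots,v_K)$ and $L>0$,

$$E_n(v;L)=\sum_{t\le n,\ |x_t|\le L}\ \min_{k\le K}|x_t^\top v_k|^{4K-2}.$$

For the second, let $\eta>0$ and let $X_\eta$ be the set of $x$ such that $|x|\le1/\eta$ and $|x^\top(w_j^*-w_k^*)|+|s_j^*-s_k^*|\ge\eta$ for all $j\ne k$. Put

$$\lambda_n(\eta)=\lambda_{\min}\Big(\sum_{t\le n,\ x_t\in X_\eta}x_tx_t^\top\Big).$$

If the regressors are bounded and the variances are distinct, then for small $\eta$ this is the usual $\lambda_{\min}(\sum_{t\le n} x_tx_t^\top)$. The algorithms use neither $L$ nor $\eta$.

### 2.1 Case 1: Mixed Linear Regression without Feedback

**Assumption 2.** The sequence $\{x_t\}$ is deterministic.

**Remark 1.** By conditioning, this covers every regressor process that is independent of the labels and the noise.

Define

$$f(\lambda)=\frac{\lambda}{(2+\log\lambda)^2},\qquad \rho(\theta)=\sum_k\Big(|w_k|^2+s_k+\frac1{s_k}\Big).$$

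The penalty $\rho$ has compact sublevel sets in $\Theta$. It replaces projection onto a known bounded set.

> **Algorithm 1.** Update (3) for $r=1,\dots,R$. Output any $\theta_n\in\Theta$ that minimizes $U_n+\rho$ to within 1, where
> $$U_n(\theta)=\sum_{r=1}^R\|\hat M_{n,r}-M_r(\theta)\|^2_{f(Q_{n,r})}.$$

**Remark 2.** The number of stored values depends only on $(d,K)$. So do the degree and the number of variables of the objective, which is a polynomial in $\theta$ and the $1/s_k$.

The minimization is not convex, and we make no claim of efficiency in $d$ or $K$. For arbitrary designs, even noiseless two-component fitting is NP-hard (Yi et al., 2014). For convergence alone, it is enough to minimize along a sparse sequence of times. For $\Theta=\Theta_K$, one can therefore freeze a copy of (3) and search a finite grid at one point per step, which keeps the work per sample bounded.

### 2.2 Case 2: Mixed Linear Regression with Feedback

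Here only Assumption 1 is imposed. The regressors may contain past outputs and control inputs, and the closed loop need not be stable. For $n\ge2$, let $\mathcal N_n$ consist of $n$ and of the checkpoints $2^{2^j}\le n$, $j\ge0$.

> **Algorithm 2.** Update (3), and keep a copy of its state at each checkpoint. Output any $\theta_n\in\Theta$ that minimizes to within 1
> $$\max_{m\in\mathcal N_n}\frac{V_m(\theta)}{\log m}+\rho(\theta),\qquad V_m(\theta)=\sum_{r=1}^R\|\hat M_{m,r}-M_r(\theta)\|^2_{Q_{m,r}}.$$

This algorithm stores $O(\log\log n)$ copies of the state and no samples.

## 3 Main Results

In each case we first describe the estimates without any excitation condition. Global convergence follows from that description.

### 3.1 Global Convergence Results for Case 1

**Theorem 1.** Under Assumptions 1–2, the following hold almost surely for Algorithm 1. The estimates stay in a compact subset of $\Theta$, $I_n(\theta_n)=O(\log^2n)$, and every limit point $\theta$ of $\{\theta_n\}$ satisfies $I_\infty(\theta)<\infty$. In particular, $\theta_n$ converges to the truth almost surely if

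$$I_\infty(\theta)=\infty\quad\text{for every }\theta\in\Theta\text{ with }G_\theta\ne G^*. \tag{C1}$$

Condition (C1) requires no rate of growth and no uniformity in $\theta$. For bounded regressors, no estimator can do with less.

**Theorem 2.** Let Assumptions 1–2 hold and $\sup_t|x_t|<\infty$. If $I_\infty(\theta)<\infty$, then the laws of $\{y_t\}_{t\ge1}$ under $\theta$ and $\theta^*$ are mutually absolutely continuous. If also $G_\theta\neq G^*$, no estimator is consistent in probability at both parameters. Consequently, the following are equivalent:

1. Some estimator of $G^*$ is consistent in probability for every $\theta^*\in\Theta$.
2. Condition (C1) holds for every $\theta^*\in\Theta$.
3. Algorithm 1 converges to the truth almost surely for every $\theta^*\in\Theta$.

**Remark 3.** The competing estimator may store all the data and know the future regressors. Divergence conditions like (C1) were shown to be necessary in nonlinear regression by Wu (1981), whose sufficiency results need a finite parameter set or further assumptions.

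Sufficiency here comes from the bound $\sup_nU_n(\theta^*)<\infty$. The ordinary Lyapunov function $V_n(\theta^*)$ has no such bound, by the law of the iterated logarithm. Guo (1996) obtained a bounded Lyapunov function by down-weighting late samples, but that can make a divergent information sum converge. Applying $f$ to the spectrum preserves every divergent direction.

**Theorem 3.** Under Assumptions 1–2, condition (C1) holds in each of the following situations.

(i) For some $L$, $E_\infty(v;L)=\infty$ for all unit vectors $v_1,\dots,v_K$.

(ii) $G^*$ has $K$ atoms, the pairs $(\pi_k^*,s_k^*)$ are distinct, and $\lambda_n(\eta)\to\infty$ for some $\eta$. In this situation Algorithm 1 also satisfies
$$\operatorname{dist}(\theta_n,\theta^*)^2=O\big(\log^2n/\lambda_n(\eta)\big)\quad\text{a.s.}$$

**Remark 4.** Part (i) is a quantitative form of Hennig's condition. For $K=1$ and bounded regressors it reads $\lambda_{\min}\to\infty$.

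The number of hyperplanes cannot be reduced, by a classical example (see Rényi, 1952). A regular $K$-gon and its rotation by $\pi/K$ are mirror images in $K$ lines, so they have equal projections on those lines. For $K\ge2$, even persistent excitation is therefore insufficient. The exponent $4K-2$ cannot be reduced either, as the worked example below shows.

**Remark 5.** Suppose $\Theta=\Theta_K$, the regressors are bounded, and $G^*$ has $K$ atoms with distinct variances. Then (C1) is equivalent to $\lambda_{\min}(\sum_{t\le n} x_tx_t^\top)\to\infty$. Sufficiency is part (ii). For necessity, a bounded smallest eigenvalue gives a unit vector $v$ with $\sum_t(x_t^\top v)^2<\infty$, and shifting every slope by $v$ violates (C1).

### 3.2 Global Convergence Results for Case 2

**Theorem 4.** Under Assumption 1, almost surely the estimates of Algorithm 2 stay in a compact subset of $\Theta$, and

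$$\sup_{n\ge2}\ \max_{2\le m\le n}\frac{I_m(\theta_n)}{\log m}<\infty. \tag{5}$$

In particular, $\theta_n$ converges to the truth on almost every sample path on which

$$\limsup_{n\to\infty}\frac{I_n(\theta)}{\log n}=\infty\quad\text{for every }\theta\in\Theta\text{ with }G_\theta\ne G^*. \tag{C2}$$

**Theorem 5.** Under Assumption 1, the following hold almost surely for Algorithm 2.

(i) Suppose that, for some $L$, $\limsup_nE_n(v;L)/\log n=\infty$ for all unit vectors $v_1,\dots,v_K$. Then $\theta_n$ converges to the truth.

(ii) Suppose $G^*$ has $K$ atoms. If the pairs $(\pi_k^*,s_k^*)$ are distinct, or if $\theta_n$ converges to the truth, then for every $\eta>0$,
$$\lambda_n(\eta)\operatorname{dist}(\theta_n,\theta^*)^2=O(\log n).$$

**Remark 6.** For bounded regressors and distinct variances, part (ii) gives global convergence under exactly the Lai–Wei condition $\log n=o(\lambda_{\min})$. Lai and Wei (1982) showed that least squares needs the logarithm already when $K=1$. We do not claim that (C2) is necessary.

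**Remark 7.** Let $\{x_t\}$ be stationary and ergodic, possibly with feedback, and let its marginal law give no mass to any hyperplane through the origin. Its empirical measures converge weakly almost surely. Hence, for large $L$, $\liminf_nE_n(v;L)/n>0$ for all $v$ simultaneously, and Algorithm 2 converges globally for every $K$. If $G^*$ has $K$ atoms, the ergodic theorem gives $\liminf_n\lambda_n(\eta)/n>0$ for small $\eta$. The squared error is then $O(\log n/n)$.

**Worked Example.** Let $\Theta=\Theta_K$ and $x_t=(1,u_t)$, where $u_t\to0$ is a deterministic probing signal. All mixtures in $\Theta_K$ can be estimated consistently if and only if

$$\sum_t|u_t|^{4K-2}=\infty. \tag{6}$$

For $u_t=t^{-\alpha}$ this means $\alpha\le1/(4K-2)$. By Remark 5, a mixture with $K$ distinct variances needs only $\alpha\le1/2$. Algorithm 1 attains both thresholds without knowing which one applies.

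## 4 Concluding Remarks

We have extended the Lai–Robbins–Wei and Lai–Wei theorems to mixed linear regression with any number of components. Martingale task variation turns the mixture into finitely many linear regressions, and these retain all the information that matters for consistency on bounded designs. Without feedback, this gives a necessary and sufficient condition, attained with fixed memory.

Some questions remain. Our convergence theorems allow unbounded regressors, but the necessity theorem does not, because normalization discards information when $|x_t|\to\infty$. It would also be useful to treat noise of unknown shape, and to identify designs on which the minimization can be done in time polynomial in $d$.

## Appendix A. Bounds on the Lyapunov Functions

Call a random sequence $\{\zeta_t\}$ *$b$-maximal* if, for every deterministic sequence $\{c_t\}$,

$$\mathbb E\sup_n\Big|\sum_{t\le n}c_t\zeta_t\Big|^2\le b^2\sum_tc_t^2 .$$

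By Doob's inequality, a martingale difference sequence with $\mathbb E\zeta_t^2\le\sigma^2$ is $2\sigma$-maximal. The first lemma is a quantitative form of the argument of Lai, Robbins and Wei (1979).

**Lemma 1.** Let $\{\zeta_t\}$ be $b$-maximal, let $\psi_t\in\mathbb R^p$ be deterministic, and let $\lambda>0$. Then

$$\mathbb E\sup_n\Big|\Big(\lambda I+\sum_{t\le n}\psi_t\psi_t^\top\Big)^{-1}\sum_{t\le n}\psi_t\zeta_t\Big|^2\le\frac{11^{2p}\,p\,b^2}{\lambda}.$$

*Proof.* By rescaling $\psi_t$ we may take $\lambda=1$. By monotone convergence we may work on a finite horizon $N$. Put $P_n=(I+\sum_{t\le n}\psi_t\psi_t^\top)^{-1}$ and $h_n=P_n\sum_{t\le n}\psi_t\zeta_t$. Define

$$(T_\psi\zeta)_t=\frac{\zeta_t-\psi_t^\top h_{t-1}}{(1+\psi_t^\top P_{t-1}\psi_t)^{1/2}},\qquad g_t=\frac{P_{t-1}\psi_t}{(1+\psi_t^\top P_{t-1}\psi_t)^{1/2}}.$$

The least squares recursion gives $h_n=\sum_{t\le n}g_t(T_\psi\zeta)_t$ and $g_tg_t^\top=P_{t-1}-P_t$. Hence $\sum_t|g_t|^2\le p$, and it suffices to prove that $T_\psi\zeta$ is $11^pb$-maximal.

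*Step 1: reduction to $p=1$.* The map $T_\psi$ is a deterministic lower triangular matrix with positive diagonal. Observation $t$ raises the minimum of the ridge criterion by $(T_\psi\zeta)_t^2$. So, for all $\zeta\in\mathbb R^N$,

$$|T_\psi\zeta|^2=\min_h\Big\{\sum_{t\le N}(\zeta_t-\psi_t^\top h)^2+|h|^2\Big\}.$$

Let $u$ be the first coordinate sequence of $\psi$. Let $\psi'$ be obtained by applying $T_u$ to each of the other $p-1$ coordinate sequences. Minimizing first over the first coordinate of $h$, and then over the rest, gives $|T_\psi\zeta|=|T_{\psi'}T_u\zeta|$ for all $\zeta$.

An orthogonal lower triangular matrix with positive diagonal is the identity. Therefore $T_\psi=T_{\psi'}T_u$, and induction reduces the claim to $p=1$.

*Step 2: the case $p=1$.* Fix $c\in\mathbb R^N$ and put

$$q_t=1+\sum_{i\le t}u_i^2,\qquad S_t=\sum_{i\le t}u_i\zeta_i,\qquad \alpha_t=\frac{c_tu_t}{\sqrt{q_{t-1}q_t}},\qquad A_t=\sum_{t<i\le N}\alpha_i .$$

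Summation by parts gives

$$\sum_{t\le n}c_t(T_u\zeta)_t=\sum_{t\le n}c_t\sqrt{q_{t-1}/q_t}\,\zeta_t-\sum_{t\le n}A_tu_t\zeta_t+A_nS_n. \tag{7}$$

Let $\gamma_j^2$ be the sum of $c_i^2$ over those $i$ with $2^j\le q_{i-1}<2^{j+1}$. Since $u_i^2/(q_{i-1}q_i)=1/q_{i-1}-1/q_i$, Cauchy–Schwarz bounds the sum of $|\alpha_i|$ over the same indices by $2^{-j/2}\gamma_j$.

Thus, on the block $B_j=\{t:2^j\le q_t<2^{j+1}\}$,

$$|A_t|\le2^{-j/2}\Gamma_j,\qquad \Gamma_j=\sum_{l\ge j}2^{-(l-j)/2}\gamma_l .$$

Young's convolution inequality gives $\sum_j\Gamma_j^2\le12|c|^2$. The sum of $u_t^2$ up to the end of $B_j$ is less than $2^{j+1}$. Therefore

$$\sum_tA_t^2u_t^2\le24|c|^2,\qquad 
\mathbb E\max_nA_n^2S_n^2\le\sum_j2^{-j}\Gamma_j^2\,b^2\,2^{j+1}\le24b^2|c|^2 .$$

By (7) and Minkowski's inequality, $T_u\zeta$ is $(1+2\sqrt{24})b$-maximal. Finally, $1+2\sqrt{24}<11$. ∎

**Lemma 2.** Under Assumptions 1–2, $\mathbb E\sup_nU_n(\theta^*)<\infty$.

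*Proof.* Fix $r$ and drop it from the notation. Write $M=M_r(\theta^*)$ and $S_n=\sum_{t\le n}\psi_t\zeta_t$. By (2) and (3), $\hat M_n-M=Q_n^{-1}(S_n-M)$.

For $\lambda\ge1$ we have $f(\lambda)/\lambda^2\le1$. We also have

$$\frac{f(\lambda)}{\lambda^2}\le C\sum_{j\ge0}\frac{2^j}{(j+1)^2(2^j+\lambda)^2},$$

as is seen from the single term with $2^j\le\lambda<2^{j+1}$. Applying both bounds to the eigenvalues of $Q_n$ gives

$$\|\hat M_n-M\|^2_{f(Q_n)}\le2|M|^2+C\sum_{j\ge0}\frac{2^j}{(j+1)^2}\big|(2^jI+Q_n)^{-1}S_n\big|^2 .$$

By Lemma 1 with $\lambda=2^j+1$, the supremum over $n$ of the $j$th term has expectation at most $C/(j+1)^2$. These bounds are summable. ∎

The next lemma shows that flattening loses no divergent direction.

**Lemma 3.** Let $I\le Q_1\le Q_2\le\cdots$ be symmetric matrices. Suppose that, along a subsequence, $\Delta_n\to\Delta$ and $\|\Delta_n\|_{f(Q_n)}$ is bounded. Then $\sup_m\|\Delta\|_{Q_m}<\infty$.

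*Proof.* The matrices $P_n=Q_n^{-1}$ decrease to some $P\ge0$. Put $g(a)=f(1/a)^{-1/2}$ for $0<a\le1$, and $g(0)=0$. This function is continuous on $[0,1]$.

Along the subsequence, $\Delta_n=g(P_n)h_n$ with $h_n$ bounded. Passing to a further subsequence gives $\Delta=g(P)h$ for some $h$. Since $g(0)=0$, the vector $\Delta$ lies in the range of $P$, say $\Delta=P^{1/2}h'$.

From $P\le Q_m^{-1}$ we get $P^{1/2}Q_mP^{1/2}\le I$. Hence $\|\Delta\|_{Q_m}\le|h'|$ for all $m$. ∎

For Case 2 we use the Lyapunov estimate of Lai and Wei (1982), which Zhu et al. (2025) applied to varying task parameters.

**Lemma 4.** Under Assumption 1, $V_n(\theta^*)=O(\log n)$ almost surely.

*Proof.* Fix $r$ as before. Put

$$W_t=\|\hat M_t-M\|^2_{Q_t},\qquad e_t=\psi_t^\top(M-\hat M_{t-1}),\qquad a_t=(1+\psi_t^\top Q_{t-1}^{-1}\psi_t)^{-1}.$$

Expanding (3) gives

$$W_t=W_{t-1}-a_te_t^2-2a_te_t\zeta_t+(1-a_t)\zeta_t^2 .$$

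Also $\sum_{t\le n}(1-a_t)\le\sum_{t\le n}\log(1/a_t)=\log\det Q_n=O(\log n)$, since $|\psi_t|=1$.

We use the following estimate (Lai and Wei, 1982, Lemma 2). If $c_t$ is predictable and $\chi_t$ is a martingale difference sequence with bounded conditional variances, then

$$\sum_{t\le n}c_t\chi_t=o\Big(\sum_{t\le n}c_t^2\Big)+O(1)\quad\text{a.s.}$$

Taking $\chi_t=\zeta_t$ shows that the cross terms are absorbed by $\sum a_te_t^2$, up to $O(1)$. Taking $\chi_t=\zeta_t^2-\mathbb E[\zeta_t^2\mid\mathcal F_{t-1}]$ shows that $\sum_{t\le n}(1-a_t)\zeta_t^2=O(\log n)$. Summing the recursion proves the lemma. ∎

## Appendix B. Moments of Gaussian Mixtures

We use two facts.

**(F1)** The functions $y\mapsto\partial_\mu^l\phi_s(y-\mu)$ are linearly independent for distinct triples $(s,\mu,l)$. Indeed, their Fourier transforms are multiples of $\omega^le^{i\mu\omega-s\omega^2/2}$. Exponentials of polynomials with nonconstant differences are linearly independent over the polynomials.

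**(F2)** A nontrivial linear combination of $N$ Gaussian densities with distinct variances has at most $2(N-1)$ real zeros (Kalai, Moitra and Valiant, 2010).

The next argument is also due to these authors.

**Lemma 5.** Let $F$ be continuous, with $\int|y|^r|F(y)|\,dy<\infty$ for all $r\ge0$. Suppose $F$ is a pointwise limit of linear combinations of at most $2K$ Gaussian densities. If $\int y^rF(y)\,dy=0$ for $0\le r\le R$, then $F=0$.

*Proof.* By a small perturbation, we may assume that the variances within each approximant are distinct. If $F$ had strictly alternating signs at $4K$ points, then so would some approximant, contradicting (F2).

So $F$ changes sign at most $R$ times, and there is a nonzero polynomial $q$ of degree at most $R$ with $qF\ge0$. Since $\int qF=0$, we get $F=0$. ∎

The use of Newton interpolation below follows Wu and Yang (2020). For a common known variance, the comparison of Hellinger distance with moments appears in Doss et al. (2023).

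**Lemma 6.** Fix $\theta\in\Theta_K$ and $L>0$. There are constants $c,C>0$ such that the following hold for all $|x|\le L$.

(a) $\displaystyle\int\Big(\sqrt{p_\theta(y\mid x)}-\sqrt{p_{\theta^*}(y\mid x)}\Big)^2dy\le C\,D_\theta(x)^2$.

(b) If $G_\theta\ne G^*$, then $D_\theta(x)\ge c\min_k|x^\top v_k|^{2K-1}$, for unit vectors $v_1,\dots,v_K$ that depend only on $\theta$ and $\theta^*$.

*Proof.* *Step 1: a basis that allows coinciding means.* Group the atoms of $G^*$ and $G_\theta$ by variance. For each variance $s$ that occurs, list the slopes as $w_{s,1},\dots,w_{s,N_s}$, so that $\sum_sN_s\le2K$. Let $\nu_s$ be the signed measure that $G^*-G_\theta$ places on these slopes.

The nodes $\mu_{s,i}=x^\top w_{s,i}$ lie in a fixed interval $[-B,B]$. For smooth $g$, Newton's interpolation formula gives

$$\int g(x^\top w)\,d\nu_s(w)=\sum_{i\le N_s}\beta_{s,i}(x)\,g[\mu_{s,1},\dots,\mu_{s,i}],\qquad 
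\beta_{s,i}(x)=\int\prod_{l<i}(x^\top w-\mu_{s,l})\,d\nu_s(w). \tag{8}$$

Here $g[\cdots]$ is a divided difference, with repeated nodes allowed. A divided difference of order $l$ is continuous in the nodes and bounded by $\sup_{[-B,B]}|g^{(l)}|/l!$.

Taking $g(\mu)=\phi_s(y-\mu)$ and summing over $s$ gives

$$p_{\theta^*}(y\mid x)-p_\theta(y\mid x)=\sum_{s,i}\beta_{s,i}(x)\,e_{s,i}(y),$$

where the $e_{s,i}$ are the corresponding divided differences.

Fix any configuration of nodes. For each $s$, the divided difference functionals are linearly independent, because they act triangularly on monomials. Each of them is a combination of derivatives at the nodes. So (F1) shows that the $e_{s,i}$ are linearly independent.

By separating repeated nodes, every combination of the $e_{s,i}$ is a pointwise limit of combinations of at most $2K$ Gaussian densities. Lemma 5 now shows that the linear map from the coefficients to the moments of orders $0,\dots,R$ is injective.

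This map is continuous in the nodes, which range over a compact set. Its singular values are therefore bounded above and away from zero. The zeroth moment of $p_{\theta^*}-p_\theta$ vanishes, and the normalizing factors in $m_r$ are bounded above and below for $|x|\le L$. Hence

$$c|\beta(x)|\le D_\theta(x)\le C|\beta(x)|,\qquad |x|\le L. \tag{9}$$

*Step 2: proof of (a).* For each variance $s$ that occurs,

$$|e_{s,i}(y)|\le Ce^{-y^2/(2s)+C|y|},\qquad p_\theta(y\mid x)+p_{\theta^*}(y\mid x)\ge ce^{-y^2/(2s)-C|y|}.$$

Thus $\int e_{s,i}^2/(p_\theta+p_{\theta^*})\le C$. The left side of (a) is at most

$$\int\frac{(p_\theta-p_{\theta^*})^2}{p_\theta+p_{\theta^*}}\le C|\beta(x)|^2,$$

and (9) gives (a).

*Step 3: proof of (b).* Some point $(w_0,s)$ has mass $\kappa>0$ under $G^*-G_\theta$. The measure $G_\theta$ has at most $K$ atoms $(w,s)$ with $w\ne w_0$. Choose $v_1,\dots,v_K$ to include the directions of all the vectors $w-w_0$.

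Put $\epsilon=\min_k|x^\top v_k|\le L$, and assume $\epsilon>0$, since otherwise there is nothing to prove. All these atoms satisfy $|x^\top(w-w_0)|\ge c_1\epsilon$ for a fixed $c_1>0$.

Let $\chi\ge0$ be smooth, with $\chi(0)=1$ and $\chi=0$ outside $(-1,1)$. Apply (8) to

$$g(\mu)=\chi\Big(\frac{\mu-x^\top w_0}{c_1\epsilon}\Big).$$

The left side of (8) is at least $\kappa$, because $g(x^\top w)$ vanishes at every negative atom of $\nu_s$. The divided differences have order at most $2K-1$, so the right side is at most $C|\beta(x)|\epsilon^{-(2K-1)}$. Now (9) gives (b). ∎

**Lemma 7.** Suppose $G^*$ has $K$ atoms. Let $\eta>0$ and let $\mathcal C\subset\Theta_K$ be compact. There are $C,\epsilon>0$ such that, for every regressor sequence and every $n$,

$$\lambda_n(\eta)\operatorname{dist}(\theta,\theta^*)^2\le C\,I_n(\theta)$$

whenever $\theta\in\mathcal C$ and $\operatorname{dist}(\theta,\theta^*)\le\epsilon$. If the pairs $(\pi_k^*,s_k^*)$ are distinct, the bound holds for all $\theta\in\mathcal C$.

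*Proof.* For a permutation $\tau$, put

$$a_\tau=\sum_k\big[(\pi_{\tau(k)}-\pi_k^*)^2+(s_{\tau(k)}-s_k^*)^2\big],\qquad 
J_\tau(x)=a_\tau+\sum_k\big(x^\top(w_{\tau(k)}-w_k^*)\big)^2 .$$

*Step 1.* We show that

$$D_\theta(x)^2\ge c\min_\tau J_\tau(x),\qquad x\in X_\eta,\ \theta\in\mathcal C. \tag{10}$$

Let $\mathbf m(\vartheta)$ list the first $R$ moments of the univariate mixture with parameter $\vartheta=(\pi_k,\mu_k,s_k)_k$. This is a polynomial map.

Suppose (10) fails along a sequence of pairs $(x,\theta)$. Let $\vartheta_j^*$ and $\vartheta_j$ be the univariate parameters induced at $x$ by $\theta^*$ and $\theta$. By compactness we may assume that they converge, to $\vartheta^*$ and $\vartheta$. These limits have equal moments.

By Lemma 5 and (F1), the limits have the same mixing measure. By the definition of $X_\eta$, $\vartheta^*$ has $K$ distinct atoms with positive weights. So after relabeling, $\vartheta=\vartheta^*$.

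Since $|\mathbf m(\vartheta_j)-\mathbf m(\vartheta_j^*)|/|\vartheta_j-\vartheta_j^*|\to0$, the derivative of $\mathbf m$ at $\vartheta^*$ vanishes in some unit direction $h=(h_k^\pi,h_k^\mu,h_k^s)_k$ with $\sum_kh^\pi_k=0$. The derivative of the density in that direction is

$$F(y)=\sum_k\Big(h_k^\pi+\pi^*_kh_k^\mu\,\partial_\mu+\tfrac12\pi^*_kh_k^s\,\partial_\mu^2\Big)\phi_{s^*_k}(y-\mu)\Big|_{\mu=\mu^*_k}.$$

It is a limit of difference quotients, each a combination of $2K$ Gaussian densities, and its moments of orders $0,\dots,R$ vanish. Lemma 5 gives $F=0$, and (F1) then gives $h=0$. This contradiction proves (10).

*Step 2.* We find one permutation $\tau_0$, independent of $x$, such that $J_\tau(x)\ge c$ on $X_\eta$ for all $\tau\ne\tau_0$. Note that for any $\tau\ne\tau_0$ there are $j\ne k$ with $\tau(k)=\tau_0(j)$.

Suppose first that the pairs $(\pi_k^*,s_k^*)$ are at mutual distance at least $\gamma>0$. Let $\tau_0$ minimize $a_\tau$. The triangle inequality gives $\sqrt{a_\tau}+\sqrt{a_{\tau_0}}\ge\gamma$, so $J_\tau(x)\ge a_\tau\ge\gamma^2/4$.

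Suppose instead that $\operatorname{dist}(\theta,\theta^*)\le\epsilon$, and let $\tau_0$ attain this distance. For small $\epsilon$,

$$|x^\top(w_{\tau(k)}-w_k^*)|+|s_{\tau(k)}-s_k^*|\ge\eta-\epsilon/\eta-\epsilon\ge\eta/2,$$

so $J_\tau(x)\ge\eta^2/8$.

*Step 3.* Since $J_{\tau_0}(x)$ is bounded on $X_\eta\times\mathcal C$, Steps 1 and 2 give $D_\theta(x)^2\ge cJ_{\tau_0}(x)$. Sum this over the $t\le n$ with $x_t\in X_\eta$. There are at least $\eta^2\lambda_n(\eta)$ such times, so

$$I_n(\theta)\ge c\,\lambda_n(\eta)\Big(\eta^2a_{\tau_0}+\sum_k|w_{\tau_0(k)}-w_k^*|^2\Big).$$

This proves the lemma. ∎

## Appendix C. Proofs of the Main Results

**Proof of Theorem 1.** By Lemma 2, $Z=\sup_nU_n(\theta^*)+\rho(\theta^*)+1$ is almost surely finite. By construction, $U_n(\theta_n)+\rho(\theta_n)\le Z$. So the estimates stay in the compact set $\{\theta\in\Theta:\rho(\theta)\le Z\}$.

Put $\Delta_{n,r}=M_r(\theta_n)-M_r(\theta^*)$. The triangle inequality gives

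$$\sum_r\|\Delta_{n,r}\|^2_{f(Q_{n,r})}\le2U_n(\theta_n)+2U_n(\theta^*)\le4Z .$$

The eigenvalues of $Q_{n,r}$ lie in $[1,n+1]$. Hence (4) yields $I_n(\theta_n)\le4Z\,(2+\log(n+1))^2$.

If $\theta_n\to\theta$ along a subsequence, then $\Delta_{n,r}\to M_r(\theta)-M_r(\theta^*)$ along it. Lemma 3 and (4) give $I_\infty(\theta)<\infty$. Under (C1), every limit point therefore has $G_\theta=G^*$. Compactness and the continuity of $\theta\mapsto G_\theta$ give $G_{\theta_n}\to G^*$. ∎

**Proof of Theorem 2.** Under either parameter, the $y_t$ are independent and have positive densities. By Kakutani's theorem (1948), the two product laws are equivalent if the squared Hellinger distances of their factors are summable. By Lemma 6(a), this holds when $I_\infty(\theta)<\infty$.

Convergence in probability is preserved under an equivalent change of measure. So an estimator that converges to $G^*$ under $\theta^*$ also converges to $G^*$ under $\theta$. If $G_\theta\neq G^*$, it is inconsistent at $\theta$.

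This proves $1\Rightarrow2$. Theorem 1 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. ∎

**Proof of Theorem 3.** Let $G_\theta\ne G^*$. Lemma 6(b) gives $I_n(\theta)\ge cE_n(v;L)$ for suitable $v$, which proves (i).

In situation (ii), Lemma 7 with $\mathcal C=\{\theta\}$ gives $I_n(\theta)\ge c\lambda_n(\eta)\to\infty$. The rate follows from $I_n(\theta_n)=O(\log^2n)$ and Lemma 7, applied on each sample path to the compact set of Theorem 1. ∎

**Proof of Theorem 4.** By Lemma 4,

$$Z=\sup_{m\ge2}\frac{V_m(\theta^*)}{\log m}+\rho(\theta^*)+1$$

is almost surely finite. By construction, $\rho(\theta_n)\le Z$, and $V_m(\theta_n)\le Z\log m$ for all $m\in\mathcal N_n$. The first bound gives compactness. The second, with (4) and the triangle inequality, gives $I_m(\theta_n)\le4Z\log m$ for $m\in\mathcal N_n$.

For any $2\le m\le n$, there is $m'\in\mathcal N_n$ with $m\le m'\le m^2$. Since $I_m$ is nondecreasing in $m$, we obtain $I_m(\theta_n)\le8Z\log m$. This is (5).

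Each $I_m$ is continuous in $\theta$. So every limit point $\theta$ satisfies $I_m(\theta)\le8Z\log m$ for all $m\ge2$. Under (C2) this forces $G_\theta=G^*$, and convergence follows by compactness. ∎

**Proof of Theorem 5.** Lemmas 6 and 7 are deterministic, so they apply on each sample path. By Lemma 6(b), the hypothesis of (i) implies (C2). Part (ii) follows from Lemma 7, the compactness in Theorem 4, and (5) with $m=n$. ∎

**Proof of criterion (6).** For any unit vector $v\in\mathbb R^2$, we have $|x_t^\top v|\ge|u_t|$ for all large $t$. If the first coordinate of $v$ vanishes, this is an equality. Otherwise the left side tends to a positive limit. So (6) implies the hypothesis of Theorem 3(i).

Conversely, take unit variances and give the slope $(0,j)$ the weight $2^{-(2K-2)}\binom{2K-1}{j}$, for $0\le j\le2K-1$. Let $G^*$ consist of the even $j$ and $G_\theta$ of the odd $j$. Both are probability measures with $K$ atoms.

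Their difference annihilates all polynomials in $j$ of degree at most $2K-2$. In (8), only the last coefficient is therefore nonzero, and it is a constant multiple of $u_t^{2K-1}$. By (9),

$$I_\infty(\theta)\le C\sum_t|u_t|^{4K-2}.$$

If this sum is finite, Theorem 2 rules out a consistent estimator. ∎
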